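# Intervention Generalization: How Many Regimes Does a Sparse Factor Model Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

An interventional factor model (IFM) predicts how a system behaves under unseen combinations of $d$ interventions. To cover all combinations, the identification formulas of Bravo-Hermsdorff et al. require a known factorization and more than $d$ training regimes. We determine how far this number can be reduced. Suppose that interventions have $\aleph$ levels, each factor depends on at most $k$ of them, and each observed variable enters at most $s$ intervened factors. For $s\ge k^{1+\varepsilon}$ and $d$ above an explicit threshold, we prove that

$$\Theta\!\left(\aleph^k\,\frac{s\log d}{\log s}\right)$$

regimes are sufficient and, in the worst case, necessary. The constants depend only on $\aleph$ and $\varepsilon$. The lower bound holds for every identification method, even with the factorization given. A random design attains it with the factorization unknown, without faithfulness assumptions, and tolerates a fraction of corrupted experiments of optimal order. The main tool is a bound on the number of variables on which a rarely nonzero sum of local functions can depend.

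## 1 Introduction

A laboratory with $d$ available perturbations can try only a small share of their combinations. Bravo-Hermsdorff et al. [1] showed that a factor graph, with interventions attached to its factors, can determine the remaining ones. They express an unseen distribution as a product of powers of the training distributions, called a *PR-transformation*. In their Appendix C, they ask how small the training set can be.

For PR-transformations, the answer is at least linear in $d$, and it can grow like $d^k$ when factors involve $k$ interventions. These formulas make no use of the fact that each observed variable may enter only a few factors. In such a sparse system, one experiment can inform many parts of the model at once. The difficulty is that the effects of several factors on one variable can cancel on every regime that was tried.

This paper determines the cost of ruling out such cancellations. We make three contributions. (1) We prove a lower bound on the number of regimes that applies to all identification methods. (2) We match it with a design that needs no knowledge of the factorization. For bounded $k$ and binary levels, the underlying combinatorial bound follows from [5]; the optimal dependence on $k$ is, to our knowledge, new. (3) We prove a structure theorem for sums of local functions, which is what makes that dependence attainable.

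## 2 Problem Statement

**Background and notation.** A *regime* is a vector $\sigma\in\Sigma=\{0,\dots,\aleph-1\}^d$, where $\aleph\ge2$. The observed vector $X=(X_1,\dots,X_m)$ has a density with respect to a product of $\sigma$-finite measures. An IFM is a family of densities

$$p(x;\sigma)\propto\prod_{j=1}^l f_j(x_{S_j};\sigma_{F_j}),\qquad \sigma\in\Sigma,$$

with unknown positive factors $f_j$. The pairs $(S_j,F_j)$ form its *factorization*. We call the model *$(k,s)$-local* if every $|F_j|\le k$ and every observed variable enters at most $s$ factors with $F_j\ne\emptyset$. There is no restriction on $m$, on $l$, or on the sizes of the $S_j$. Logarithms are natural unless a base is shown.

**Problem statement.** A *design* is a list of training regimes. It *identifies* a class of IFMs if any two members, defined on the same sample space, that agree on the design agree on all of $\Sigma$. We study two numbers:

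- $N_{\rm known}(d,k,s)$ is the least $t$ such that, for each $(k,s)$-local factorization, some design of size $t$ identifies the IFMs with that factorization.
- $N_{\rm unknown}(d,k,s)$ is the least size of a single design that identifies all $(k,s)$-local IFMs.

Clearly $N_{\rm known}\le N_{\rm unknown}$.

**Scope and limitations.** Like the identification results of [1], ours concern population distributions. We give no finite-sample or running-time guarantees. A regime may apply many interventions at once. Both numbers are worst cases, and a particular known factorization may need fewer regimes.

## 3 Sparse Factor Models: Identification

**Theorem 3.1.** *Fix $\aleph\ge2$ and $\varepsilon>0$. There is a constant $C$ such that, whenever $k\ge1$, $s\ge\max\{2,k^{1+\varepsilon}\}$ and $d\ge s^2$,*

$$\frac{\aleph^{k-1}s\log d}{6\log s}\ \le\ N_{\rm known}\ \le\ N_{\rm unknown}\ \le\ C\,\aleph^ks\left(\frac{\log d}{\log s}+k\log s\right).$$

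*If also $d\ge s^{k\log s}$, both numbers are $\Theta(\aleph^ks\log d/\log s)$, uniformly in $k$, $s$ and $d$.*

The theorem combines Theorems 3.3 and 3.4 below. Proofs are in the appendices.

For comparison, let $V(F_1,\dots,F_l)$ be the linear space of functions $\sum_j\phi_j(\sigma_{F_j})$. The linear system in Theorem 3.2 of [1] asks for exponents $q_i$ such that $\sum_iq_ig(\sigma^i)=g(\sigma^\star)$ for all $g$ in this space. It is solvable for every target $\sigma^\star$ only if the design has at least $\dim V(F_1,\dots,F_l)$ regimes. This dimension exceeds $d$ when every intervention enters some factor. It is at least $\binom dk$ when every $k$-set occurs among the $F_j$.

**Identification: preliminaries.** Let $\mathcal J(k,s)$ consist of the sums of $s$ real functions on $\Sigma$, each depending on at most $k$ coordinates. A design *hits* $\mathcal J(k,s)$ if no nonzero member vanishes on the whole design.

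**Proposition 3.2.**

*i) A design that hits $\mathcal J(k,2s)$ identifies all $(k,s)$-local IFMs.*

*ii) There is a $(k,s)$-local factorization on at most $d^{ks}$ binary variables with the following property. If a design does not hit $\mathcal J(k,s)$, there are two IFMs with this factorization that agree on the design, while the means of some observed variable at some other regime are arbitrarily close to $0$ and $1$, respectively.*

### 3.1 A Lower Bound for All Methods

Consider a system in which $k-1$ interventions act as a gate. When they take one particular value $c$, up to $s$ other interventions raise or lower the log-odds of an outcome:

$$g(\sigma)=\mathbf 1(\sigma_{[k-1]}=c)\Big(\sum_{i\in A}\mathbf 1(\sigma_i\ne0)-\sum_{i\in A'}\mathbf 1(\sigma_i\neq0)\Big).\tag{1}$$

For some $c$, the gate is open in at most an $\aleph^{-(k-1)}$ fraction of the design. Those regimes alone must solve a coin-weighing problem.

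**Theorem 3.3.** *Let $s\ge\max\{2,k\}$ and $d\ge s^2$. Every design that hits $\mathcal J(k,s)$ has at least $\aleph^{k-1}s\log d/(6\log s)$ regimes. The same bound holds for $N_{\rm known}$, even if regimes are chosen by a deterministic rule that sees the distributions of the earlier ones.*

### 3.2 A Matching Design

**Theorem 3.4.** *Under the hypotheses of Theorem 3.1, there is*

$$t\le C\,\aleph^ks\left(\frac{\log d}{\log s}+k\log s\right)$$

*such that $t$ independent uniform regimes have the following property with probability at least $1/2$: every nonzero $g\in\mathcal J(k,2s)$ is nonzero on at least $t\aleph^{-k}/128$ of them.*

Applying Proposition 3.2 to sublists shows that two distinct $(k,s)$-local IFMs disagree on at least $t\aleph^{-k}/128$ of these regimes. Identification therefore survives if fewer than $t\aleph^{-k}/256$ training distributions are replaced by arbitrary ones. This order is optimal, since in any design some pattern on $k$ coordinates occurs at most $t\aleph^{-k}$ times.

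A plain union bound does not give the theorem. A member of $\mathcal J(k,s)$ can be nonzero with probability only $\aleph^{-k}$, and there are up to $d^{ks}$ choices of scopes. This leads to order $k\aleph^ks\log d$, which is too large by a factor of $k\log s$.

To save the factor $k$, we show that the two worst cases cannot occur together. Let $U(g)$ be the set of coordinates on which $g$ depends. With $\mathbb P$ the uniform distribution on $\Sigma$, put

$$L(g)=\aleph^k\,\mathbb P(g\ne0).$$

**Theorem 3.5.** *There is an absolute constant $C'$ such that, for all $k,s\ge1$, every nonzero $g\in\mathcal J(k,s)$ satisfies*

$$|U(g)|\le C'\log^2(2s)\,\big(s+kL(g)\big).$$

Both terms are needed. The gated sum (1) can have $|U(g)|\ge s$ with $L(g)\le\aleph$. A sum of $n\le s$ pattern indicators on disjoint $k$-sets has $|U(g)|=nk$ with $L(g)\le n$.

To save the factor $\log s$, we treat separately the functions that depend on many variables relative to $L(g)$. Such a function has many discrete derivatives that involve few summands. Theorem 3.5 ensures that the design often finds these derivatives nonzero. Where many of them are nonzero, exact cancellation in $g$ is polynomially unlikely in $s$. This step also absorbs the logarithmic loss in Theorem 3.5.

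## 4 Related Work

Logarithmic numbers of experiments arise elsewhere in causal inference. Acharya et al. [2] learn causal Bayesian networks with bounded in-degree and bounded confounded components by covering every local parent assignment. Lee et al. [12] obtain a logarithmic count for causal representation learning. In our setting, covering all patterns on the $ks$ interventions around a variable would take at least $\aleph^{ks}$ regimes.

Hitting sets for $\mathcal J(k,1)$ are covering arrays of strength $k$. For binary levels and large $d$, their least size lies between constant multiples of $2^k\log d$ and $k2^k\log d$ [11, 15]. To our knowledge, this gap remains open. Extending Theorem 3.1 to $s=k$ would improve that upper bound by a factor of $\log k$, so some hypothesis like $s\ge k^{1+\varepsilon}$ is to be expected.

Our lower bound applies the classical counting argument for coin weighing [8] inside a subcube. The closest upper bound is due to Bshouty and Mazzawi [5], following Choi and Kim [6]. They reconstruct constant-degree polynomials on $\{0,1\}^d$ with $K$ monomials from $O(K\log d/\log K)$ nonadaptive evaluations. Taking $K=s2^k$ gives hitting sets of the right order for each fixed $k$, but their proof loses factors such as $k!$ and $(k+1)^k$. We borrow their plan of first making small derivatives nonzero and then applying anticoncentration.

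Sparse Fourier and Möbius algorithms [4, 9] recover one $K$-sparse function of degree $k$ from $O(Kk\log d)$ evaluations, using randomness or adaptivity. With $K=s2^k$, this bound again exceeds ours by $k\log s$. Agarwal et al. [3] use Fourier sparsity of mean outcomes for combinatorial interventions.

Theorem 3.5 is in the spirit of the Nisan–Szegedy bound [14] on the relevant variables of a low-degree Boolean function. That bound requires Boolean values, whereas our functions are real-valued. Lemma C.1 is an argument from [7, 10], and our union bound uses sample compression [13].

## 5 Conclusion

For $s\ge k^{1+\varepsilon}$ and large $d$, sparse IFMs need $\Theta(\aleph^ks\log d/\log s)$ training regimes. In the worst case, knowing the factorization saves only a constant factor. We leave open: *i)* the range $s<k^{1+\varepsilon}$, which contains the covering array problem; *ii)* the exact order for $s^2\le d<s^{k\log s}$, where our bounds differ by a factor of $O(k\log s)$; and *iii)* efficient estimation from finite samples with a design of this size.

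## Appendix A: Proofs of the Reduction and the Lower Bound

**Proof of Proposition 3.2.** *i)* Let $p$ and $p'$ agree on the design. Let $\Omega$ be the full-measure set on which their densities coincide in all training regimes. For $x,x'\in\Omega$ differing only in coordinate $v$, put

$$g(\sigma)=\log\frac{p(x;\sigma)\,p'(x';\sigma)}{p(x';\sigma)\,p'(x;\sigma)}.$$

The normalizing constants cancel, as do all factors not containing $X_v$. Factors without interventions contribute a constant, which can be absorbed into any summand. Thus $g\in\mathcal J(k,2s)$. It vanishes on the design, so it vanishes everywhere.

For almost every pair $(x,x')$, all the hybrids $(x_1,\dots,x_v,x'_{v+1},\dots,x'_m)$ lie in $\Omega$. Passing through them shows that $p(\cdot;\sigma)/p'(\cdot;\sigma)$ is almost everywhere constant for every $\sigma$. Both densities integrate to one, so they agree.

*ii)* For every tuple $\mathbf F=(F_1,\dots,F_s)$ of $k$-subsets of $[d]$, create a variable $X_{\mathbf F}\in\{0,1\}$. Give it $s$ factors that contain no other observed variable and have intervention scopes $F_1,\dots,F_s$.

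Suppose $g=\sum_j\phi_j(\sigma_{F_j})\ne0$ vanishes on the design. Set the factors of $X_{\mathbf F}$ to $\exp(\beta x_{\mathbf F}\phi_j)$, and all other factors to one. For every $\beta$, the training distributions are uniform, while

$$\mathbb E[X_{\mathbf F};\sigma]=\frac{1}{1+e^{-\beta g(\sigma)}}.$$

Choose $\sigma$ with $g(\sigma)\ne0$ and let $\beta\to\pm\infty$. $\square$

**Proof of Theorem 3.3.** Let a design of size $t$ hit $\mathcal J(k,s)$. Some pattern $c$ on $[k-1]$ occurs in $n\le t/\aleph^{k-1}$ of its regimes. For $i\ge k$, let $v_i\in\{0,1\}^n$ record $\mathbf 1(\sigma_i\ne0)$ on those regimes. Put $u=\lfloor s/2\rfloor$.

The sums $\sum_{i\in A}v_i$ are distinct as $A$ ranges over the $u$-subsets of $\{k,\dots,d\}$. Otherwise (1) would be a nonzero member of $\mathcal J(k,s)$ vanishing on the design. The sums lie in $\{0,\dots,u\}^n$, so

$$(u+1)^n\ge\binom{d-k+1}{u}\ge\Big(\frac{d-k+1}{u}\Big)^u\ge\Big(\frac ds\Big)^u\ge d^{u/2}.$$

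The bound follows from $u\ge s/3$ and $u+1\le s$. Proposition 3.2 transfers it to $N_{\rm known}$.

For an adaptive rule, consider the regimes it selects when every answer is the uniform distribution. If they do not hit $\mathcal J(k,s)$, both models constructed above give exactly those answers. $\square$

## Appendix B: Proof of the Structure Theorem

**Definitions and notation.** The *monomials* $\prod_{i\in S}\mathbf 1(\sigma_i=c_i)$, with all $c_i\ne0$, form a basis of the functions on $\Sigma$. Call $S$ an *interaction* of $g$ if some monomial on $S$ has a nonzero coefficient in $g$. The set $U(g)$ is the union of the inclusion-maximal interactions. If $g\in V(F_1,\dots,F_s)$, every interaction lies in some $F_j$. We may assume $F_j\subseteq U(g)$ by setting all other coordinates to zero.

A *$T$-fibre* is a set of regimes obtained by fixing all coordinates outside $T$. The following facts are standard.

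**Lemma B.1.** *Let $M$ be a maximal interaction of a nonzero $g\in V(F_1,\dots,F_s)$, where all $|F_j|\le k$.*

*i) Every $M$-fibre contains a point where $g\ne0$. Hence $L(g)\ge\aleph^{k-|M|}\ge1$.*

*ii) For nonempty $T\subseteq M$, there is a function $\partial_Tg\in V(F_j:F_j\supseteq T)$ with $L(\partial_Tg)\ge\aleph^{k-|M|+|T|}$. It vanishes on every $T$-fibre on which $g$ vanishes identically.*

*Proof.* By maximality, fixing the coordinates outside $M$ does not change the coefficients of monomials on $M$. This gives *i)*.

For *ii)*, take the levels $c$ of a monomial on $M$ that occurs in $g$. For each $i\in T$, apply the operator "value at $\sigma_i=c_i$ minus value at $\sigma_i=0$". The result keeps the monomials containing $\prod_{i\in T}\mathbf 1(\sigma_i=c_i)$ and deletes that product from them. Thus $M\setminus T$ is a maximal interaction of the result, and *i)* applies. $\square$

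**Proof of Theorem 3.5.** Write $L=L(g)$. If $L\ge s$, then $|U(g)|\le sk\le kL$. So assume $L<s$, and put

$$h=\lceil\log_2(2s)\rceil,\qquad b=(h+1)(h+2).$$

Then $\aleph^b\ge(8L)^{h+1}$.

Choose a maximal family of disjoint sets $T_1,\dots,T_n$ of size $b$, each contained in a maximal interaction. Every maximal interaction $M$ has fewer than $b$ uncovered coordinates. If $M\subseteq F_j$, Lemma B.1 gives $|F_j\setminus M|\le\log_2L<b$. The scopes that contain a maximal interaction cover $U(g)$, so

$$|U(g)|\le bn+2bs.$$

It suffices to prove $n\le4kL$, and we may assume $n\ge1$.

Let $E=\{g\ne0\}$, and let $Q$ be the uniform distribution on $E$. Let $A_i$ consist of the points of $E$ whose $T_i$-fibre contains at most $2L$ points of $E$.

*Each $A_i$ is large.* Take a maximal interaction $M\supseteq T_i$. On average, an $M$-fibre contains at most $L$ points of $E$. By Markov's inequality and Lemma B.1, at least half of these fibres contain between $1$ and $2L$ such points. Those points belong to $A_i$. Hence $\mathbb P(A_i)\ge\aleph^{-k}/2$, that is,

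$$Q(A_i)\ge\frac1{2L}.\tag{2}$$

*Certain intersections are small.* Let $B\subseteq[n]$ have $1\le|B|\le h$, and suppose that no $F_j$ meets all the sets $T_i$ with $i\in B$. We claim that

$$Q\Big(\bigcap_{i\in B}A_i\Big)\le4^h\cdot2L\,\aleph^{-b}\le\tfrac14(2L)^{-h}.\tag{3}$$

For $S\subseteq B$, let $T_S=\bigcup_{i\in S}T_i$. Given regimes $\sigma$ and $\tau$, let $\sigma^S$ equal $\tau$ on $T_S$ and $\sigma$ elsewhere. Each summand of $g$ ignores some $T_i$ with $i\in B$, so

$$\sum_{S\subseteq B}(-1)^{|S|}g(\sigma^S)=0.$$

If $\sigma\in E$, then for every $\tau$ some nonempty $S$ has $\sigma^S\in E$. Averaging over $\tau$ gives a nonempty $S$ for which $E$ has density at least $2^{-h}$ in the $T_S$-fibre through $\sigma$.

On the other hand, for $i\in S$, the set $A_i$ has density at most $2L\aleph^{-b}$ in every $T_S$-fibre. In a fibre where $E$ has density at least $2^{-h}$, it therefore contains at most a fraction $2^h\cdot2L\aleph^{-b}$ of the points of $E$. Summing over these fibres and over $S$ proves (3).

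*Comparison.* Draw $i_1,\dots,i_h$ independently and uniformly from $[n]$. By (2) and Jensen's inequality,

$$\mathbb E\,Q(A_{i_1}\cap\dots\cap A_{i_h})=\mathbb E_{\sigma\sim Q}\Big(\frac1n\sum_i\mathbf 1(\sigma\in A_i)\Big)^h\ge(2L)^{-h}.$$

Each $F_j$ meets at most $k$ of the $T_i$. The probability that some $F_j$ meets all the drawn sets is thus at most $s(k/n)^h$. Otherwise (3) applies to the set of drawn indices. It follows that $s(k/n)^h\ge\frac12(2L)^{-h}$, and so

$$n\le2kL(2s)^{1/h}\le4kL.\qquad\square$$

## Appendix C: Proof of the Upper Bound

**Definitions and notation.** Put

$$\eta=\frac{\varepsilon}{1+\varepsilon},\qquad h=\lceil4/\eta\rceil,\qquad\gamma=\eta\,2^{-h-2}.$$

Then $k\le s^{1-\eta}$. We prove the assertion of Theorem 3.4 for $\mathcal J(k,s)$, assuming that $s$ is at least a sufficiently large $s_0(\aleph,\varepsilon)$. Replacing $s$ by $\max\{2s,s_0\}$ then gives the theorem and changes only $C$.

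Call a nonzero $g\in\mathcal J(k,s)$ *thick* if $|U(g)|\le sL(g)/\log s$, and *thin* otherwise.

### C.1 Anticoncentration for Thin Functions

**Lemma C.1** (after [7, 10]). *Let $\psi$ be a real multilinear polynomial of degree at most $e$ on $\{-1,1\}^r$. For uniform $z$, with $z^{\oplus i}$ denoting a flip of coordinate $i$,*

$$\sum_{i=1}^r\Pr\big(\psi(z)=0,\ \psi(z^{\oplus i})\ne0\big)\le2r^{1-2^{-e}}.$$

*Proof.* Let $D_i\psi=(\psi|_{z_i=1}-\psi|_{z_i=-1})/2$, and set $\operatorname{sgn}0=0$. The sum is at most $I(\psi):=\sum_i\mathbb E|D_i\operatorname{sgn}\psi|$.

Put $y_i=\operatorname{sgn}D_i\psi$, which does not depend on $z_i$. Since $\operatorname{sgn}$ is monotone, $|D_i\operatorname{sgn}\psi|=y_iD_i\operatorname{sgn}\psi$. Therefore $I(\psi)=\mathbb E[\operatorname{sgn}\psi\cdot\sum_iz_iy_i]$. By Cauchy–Schwarz,

$$I(\psi)^2\le r+\sum_{i\ne j}\mathbb E[z_iz_jy_iy_j]=r+\sum_{i\ne j}\mathbb E[D_jy_i\,D_iy_j]\le r+\sum_iI(D_i\psi).$$

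Constants have $I=0$. For $e\ge1$, induction bounds the right side by $3r^{2-2^{1-e}}$. $\square$

**Lemma C.2.** *Let $g$ be thin, and put $a=\max\{1,|U(g)|/s\}$. There are thick functions $g_1,\dots,g_r$, each with $L(g_i)\ge a/4$, such that*

$$\nu(\sigma)=\frac1r\sum_{i=1}^r\mathbf 1(g_i(\sigma)\ne0),\qquad
\xi(\sigma)=\begin{cases}s^{\gamma\nu(\sigma)}&\text{if }g(\sigma)=0,\\ 1/2&\text{otherwise}\end{cases}$$

*satisfy $\mathbb E\,\xi\le1$ under the uniform distribution.*

*Proof.* Write $u=|U(g)|$. Thinness gives $u>s/\log s$ and $kL(g)<us^{-\eta}\log s$. Substituting the second inequality into Theorem 3.5 gives $a\le\log^3s$ for large $s$.

Let $b\ge1$ be the least integer with $\aleph^b\ge a/4$. Then

$$\aleph^b\le\aleph\log^3s,\qquad (b-1)s\le u/4,\qquad b\le a.\tag{4}$$

These are immediate if $b=1$. Otherwise they follow from $b-1\le\aleph^{b-1}<a/4$.

*Step 1: many disjoint blocks.* Call a coordinate of $U(g)$ *light* if it lies in at most $2k\log s$ of the scopes $F_j$. At most $s/(2\log s)<u/2$ coordinates of $U(g)$ are not light. A *block* is a nonempty set $T$ of at most $b$ light coordinates, contained in a maximal interaction $M$ with $k-|M|+|T|\ge b$.

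Take a maximal family of disjoint blocks, and let $n$ be its size. Consider an uncovered light coordinate, and a maximal interaction $M\subseteq F_j$ containing it. Let $T$ be the set of uncovered light coordinates of $M$. Then $k-|M|+|T|\le b-1$, since otherwise $T$ or a $b$-subset of $T$ could be added to the family. So $F_j$ contains at most $b-1$ uncovered light coordinates.

There are therefore at most $(b-1)s\le u/4$ uncovered light coordinates in all. It follows that $nb\ge u/4$, and

$$n\ge\frac u{4a}\ge\frac s{4\log s}.$$

*Step 2: a weakly interacting subfamily.* Choose $r=\lceil s^{\eta/2}\rceil$ of these blocks uniformly without replacement. Each $F_j$ meets at most $k$ blocks of the family. It meets $h$ or more of the chosen ones with probability at most

$$(kr/n)^h\le s^{-\eta h/3}\le s^{-4/3}.$$

Hence we can fix blocks $T_1,\dots,T_r$ such that every $F_j$ meets fewer than $h$ of them.

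Put $g_i=\partial_{T_i}g$. Lemma B.1 gives $L(g_i)\ge\aleph^b\ge a/4$. Since the coordinates of $T_i$ are light, $g_i$ has at most $2k\log s\le s$ summands. By Theorem 3.5 and $L(g_i)\ge1$, for large $s$,

$$|U(g_i)|\le C'\log^2(2s)\,k\,\big(2\log s+L(g_i)\big)\le\frac{sL(g_i)}{\log s}.$$

Thus $g_i$ is thick.

*Step 3: the expectation.* Condition on a $(T_1\cup\dots\cup T_r)$-fibre. All probabilities in this step are conditional. If $g$ vanishes on the fibre, so does $\nu$, and $\xi=1$.

Otherwise, the restriction of $g$ is a nonzero sum of functions of at most $bh$ coordinates. Lemma B.1 gives $\Pr(g\ne0)\ge\aleph^{-bh}$. By convexity, $s^{\gamma\nu}\le1+s^\gamma\nu$, so

$$\mathbb E\,\xi\le1-\tfrac12\aleph^{-bh}+s^\gamma\,\mathbb E[\nu\,\mathbf 1(g=0)].\tag{5}$$

Let $\sigma^{(i)}$ be $\sigma$ with block $T_i$ resampled. If $g_i(\sigma)\ne0$, then $g(\sigma^{(i)})\ne0$ with probability at least $\aleph^{-b}$. Hence

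$$\mathbb E[\nu\,\mathbf 1(g=0)]\le\frac{\aleph^b}r\sum_i\Pr\big(g(\sigma)=0,\ g(\sigma^{(i)})\ne0\big).$$

Draw two independent uniform assignments for each block, and let $z\in\{-1,1\}^r$ select between them. Given the assignments, $g$ is a polynomial of degree at most $h$ in $z$. For uniform $z$, the regimes selected by $z$ and $z^{\oplus i}$ have the joint law of $(\sigma,\sigma^{(i)})$. Lemma C.1 therefore gives

$$\mathbb E[\nu\,\mathbf 1(g=0)]\le2\aleph^br^{-2^{-h}}\le2\aleph^bs^{-2\gamma}.$$

By (4), $4\aleph^{b(h+1)}\le s^\gamma$ for large $s$. The right side of (5) is then at most one. $\square$

### C.2 Short Descriptions

Put

$$\lambda=\frac{\log d}{\log s}+k\log s,\qquad\Lambda=\lceil C_0\lambda\rceil,\qquad t=\Lambda s\aleph^k,$$

where $C_0\ge128$ is chosen below. Let $\sigma^1,\dots,\sigma^t$ be independent uniform regimes. Because coefficients are real, a union bound needs a finite substitute for $\mathcal J(k,s)$.

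For integers $0\le u\le sk$ and $s\le w\le s\aleph^k$, a *description of type $(u,w)$* consists of:

- a set $U\subseteq[d]$ of size $u$, and sets $F_1,\dots,F_s\subseteq U$ of size at most $k$;
- a vector $z\in\mathbb Z_\aleph^U$;
- a subset $Z\subseteq z+\Gamma$ of size at most $w$, where $\Gamma$ is the set of vectors in $\mathbb Z_\aleph^U$ whose nonzero coordinates lie in a single $F_j$;
- a set $J\subseteq[t]$ of size at most $w$.

Here $|\Gamma|\le s\aleph^k$; it is the design used in Theorem 3.1 of [1]. The *space* $W$ of a description consists of the members of $V(F_1,\dots,F_s)$ that vanish on $(z+\Gamma)\setminus Z$ and at every $\sigma^j$ with $j\in J$. It does not depend on the other sample points.

**Lemma C.3.** *For every sample and every nonzero $g\in\mathcal J(k,s)$, some description of type $(|U(g)|,\lfloor sL(g)\rfloor)$, with $U=U(g)$, has the following properties. Its space contains $g$, and every member of its space vanishes at all sample points where $g$ vanishes.*

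*Proof.* Take the scopes $F_j\subseteq U(g)$ of $g$. A nonzero member of $V=V(F_1,\dots,F_s)$ cannot vanish on $\Gamma$. To see this, take one of its monomials on a minimal interaction, and evaluate at the levels of that monomial, with zeros elsewhere. Since $V$ is translation invariant, the same holds for every $z+\Gamma$.

Averaging over $z$ gives a translate on which $g$ has at most $sL(g)$ nonzero values. Let $Z$ be the set of those points. The members of $V$ that vanish on $(z+\Gamma)\setminus Z$ form a space $W_0$ of dimension at most $|Z|$.

Consider the evaluations at the sample zeros of $g$ as linear functionals on $W_0$. Let $J$ index a subset of them that is a basis of their span. $\square$

The number of descriptions of type $(u,w)$ is at most

$$d^u\,(u+1)^{ks}\,\aleph^u\,(es\aleph^k/w)^w\,(et/w)^w.$$

Since $u\le s^2$ and $w\ge s$, its logarithm is at most

$$u\log(\aleph d)+3ks\log s+w\,(2+2k\log\aleph+\log\Lambda).\tag{6}$$

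Write $a=\max\{1,u/s\}$. For a constant $C_1$ depending only on $\aleph$:

- If $u\le2w/\log s$, as holds for the type of a thick function, (6) is at most $w(C_1\lambda+\log\Lambda)$.
- If $w\le u\log s$, as holds for the type of a thin function, (6) is at most $sa\log s\,(C_1\lambda+\log\Lambda)$.

Choose $C_0=C_0(\aleph,\varepsilon)$ so large that

$$1\le C_1\lambda+\log\Lambda\le\gamma\Lambda/256.\tag{7}$$

### C.3 Proof of Theorem 3.4

**Thick functions.** We first show that, with probability at least $3/4$,

$$\text{every thick }g\text{ is nonzero on at least }\Lambda sL(g)/8\text{ sample points.}\tag{8}$$

Fix a description with $u\le2w/\log s$, and condition on the points indexed by $J$. Let $E_W$ be the union of the supports of the members of its space. At least $t/2$ independent points remain. If $\mathbb P(E_W)\ge w/(s\aleph^k)$, the expected number of them in $E_W$ is at least $\Lambda w/2$. By the Chernoff bound, fewer than $\Lambda w/4$ fall in $E_W$ with probability at most $e^{-\Lambda w/16}$.

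By (6) and (7), the probability that this happens for any such description is at most

$$\sum_{w\ge s}(2w+1)e^{-\Lambda w/20}<1/4.$$

Outside this event, apply Lemma C.3 to a thick $g$. The set $E_W$ contains the support of $g$, so its measure is at least $w/(s\aleph^k)$. Moreover, $g$ is nonzero at every sample point in $E_W$. There are at least $\Lambda w/4\ge\Lambda sL(g)/8$ such points, which proves (8).

**Thin functions.** Fix a description with $w\le u\log s$, and put $\Delta=\Lambda sa/128$. Since $\Lambda\ge128\log s$, we have $w\le\Delta$.

Condition on the points indexed by $J$. If $W$ contains a thin function whose set of relevant coordinates is exactly $U$, select one, $g_W$, by a fixed rule. Also fix its functions $g_i$, $\nu$ and $\xi$ from Lemma C.2. By independence and Markov's inequality, the event

$$\prod_{j\notin J}\xi(\sigma^j)\ge s^{\gamma\Delta}\tag{9}$$

has probability at most $s^{-\gamma\Delta}$.

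By (6) and (7), each type has at most $s^{\gamma\Delta/2}$ descriptions. There are at most $s^5$ relevant types, and $\gamma\Delta/2\ge s$. Thus, with probability at least $3/4$, no such description satisfies (9).

**Conclusion.** With probability at least $1/2$, (8) holds and (9) never occurs. Suppose that, for such a sample, some nonzero $g\in\mathcal J(k,s)$ is nonzero on fewer than $\Lambda s/128=t\aleph^{-k}/128$ sample points. Choose one with $|U(g)|$ smallest. By (8), it is thin.

Take its description from Lemma C.3. Every nonzero member of $W$ is also nonzero on fewer than $\Lambda s/128$ sample points. Each is therefore thin, and by minimality each depends on all of $U$. So $g_W$ is defined, and it is nonzero on at most $\Delta$ sample points.

Applying (8) to the thick functions $g_i$ attached to $g_W$ gives

$$\sum_{j=1}^t\nu(\sigma^j)\ge\frac{\Lambda sa}{32}=4\Delta.$$

Discard the indices in $J$ and those where $g_W\ne0$. There are at most $2\Delta$ of them, and $\nu\le1$, so the remaining sum is at least $2\Delta$. Since $s^\gamma\ge2$,

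$$\prod_{j\notin J}\xi(\sigma^j)\ge s^{2\gamma\Delta}\,2^{-\Delta}\ge s^{\gamma\Delta}.$$

This is (9), a contradiction. $\square$
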